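# VISCOSITY SOLUTION MAPS FOR BILEVEL PROBLEMS WITH NASH EQUILIBRIUM CONSTRAINTS: A CHARACTERIZATION AND NON-BOREL EXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bilevel problems with at least two Nash followers, compact strategy sets and continuous objectives are considered. Multiplying the followers' objectives by positive weights does not change such a problem, but it may change its viscosity solutions. For a finite-dimensional leader, the set-valued maps that arise in this way are characterized exactly. Each of them is produced by a $C^\infty$ leader's objective over one fixed $C^\infty$ game. In particular, viscosity solutions may depend on the weights in a non-Borel way, and then no Borel selection principle describes them. For continuous families of intermediate problems on a cube, three successive limits are always sufficient, and sometimes necessary, to select a viscosity solution.

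*Mathematics Subject Classification:* 49J45, 49J53, 91A65, 54H05.

*Keywords and phrases:* bilevel problem, Nash equilibrium, viscosity solution, analytic set, Baire class.

## 1. Introduction

Let $T,K_1,\dots,K_k$ be nonempty compact metric spaces, the strategy sets of a leader and of $k$ followers, and let $K=\prod_iK_i$. The objectives $L,f_1,\dots,f_k$ are continuous on $T\times K$, and all players minimize. The followers' total regret is

$$g(t,\boldsymbol x)=\sum_{i=1}^k\Big[f_i(t,\boldsymbol x)-\min_{y_i\in K_i}f_i(t,y_i,\boldsymbol x_{-i})\Big].$$

The zeros of $g(t,\cdot)$ form the set $\mathcal N(t)$ of Nash equilibria, which is assumed to be nonempty. Given a continuous function $\eta:T\to[0,1]$, the *intermediate bilevel problem* $(P)$ consists in minimizing

$$C(t)=\eta(t)\varphi(t)+(1-\eta(t))\max_{\boldsymbol x\in\mathcal N(t)}L(t,\boldsymbol x),\qquad\text{where }\ \varphi(t)=\min_{\boldsymbol x\in\mathcal N(t)}L(t,\boldsymbol x).$$

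The choice $\eta\equiv0$ gives the pessimistic problem.

Since $(P)$ may have no solution, Lignola and Morgan [7] regularize it by means of the strict $\varepsilon$-Nash equilibria of [11]:

$$C^\varepsilon(t)=\eta(t)\varphi(t)+(1-\eta(t))\,\omega^\varepsilon(t),\qquad \omega^\varepsilon(t)=\sup\{L(t,\boldsymbol x):g(t,\boldsymbol x)<\varepsilon\}.$$

They prove that the set $M^\varepsilon$ of minimum points of $C^\varepsilon$ is nonempty and that $v^\varepsilon=\min_TC^\varepsilon$ tends to $\inf_TC$. In the present setting, their *viscosity solutions* are therefore the points of the nonempty compact set

$$\mathcal V=\limsup_{\varepsilon\to0}M^\varepsilon,$$

that is, the limit points of sequences $t_n\in M^{\varepsilon_n}$ with $\varepsilon_n\downarrow0$.

One would like to know more than existence. In the viscosity method of Attouch [1], the limit points obey, under suitable assumptions, a *selection principle*: they minimize a secondary criterion. One would also like $\mathcal V$ to be determined by the bilevel problem, whereas $g$ adds up the regrets of different players, each measured in an arbitrary unit. For $k\ge2$, let

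$$\Lambda=\Big\{\lambda\in\,]0,1[^k\ :\ \sum_i\lambda_i=1\Big\}.$$

Replacing each $f_i$ by $\lambda_if_i$ changes neither $\mathcal N$ nor $C$. We denote by $\mathcal V(\lambda)$ the resulting set of viscosity solutions, and we call $\lambda\mapsto\mathcal V(\lambda)$ the *rescaling map* of the problem. More generally, data depending continuously on a parameter $p$ give a *viscosity map* $p\mapsto\mathcal V(p)$.

**Definition 1.1.** Let $Q$ be a metric space. A map $W:Q\rightrightarrows T$ with nonempty compact values is *of class* 1 (respectively, *of class* 2) if, for every closed $F\subseteq T$, the set $\{p:W(p)\cap F\ne\emptyset\}$ is a $G_\delta$ (respectively, an $F_{\sigma\delta}$).

For $Q$ Polish and $\alpha\in\{1,2\}$, a map $V:Q\rightrightarrows T$ is *$\alpha$-admissible* if:

- it has closed values and an analytic graph,
- there is a map $W$ of class $\alpha$ such that $W(p)\subseteq V(p)$ for every $p$.

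For a compact set $T\subseteq\mathbb R^d$, we obtain the following results.

- For every $k\ge2$, the rescaling maps are exactly the 1-admissible maps. Each of them occurs, for every constant $\eta<1$, with a $C^\infty$ function $L$ and a fixed $C^\infty$ game whose players have scalar strategies and a strictly dominant choice (Corollary 3.1).
- If the leader is given $k$ additional variables, each of them also occurs in a problem that has no exact solution and whose followers randomize between two actions (Proposition 3.3).
- For $T=[0,1]$, the weights for which the viscosity solution is unique can form any coanalytic set, and no Borel selection principle holds in general (Corollary 3.2).
- Every viscosity map is 2-admissible. For $Q=\mathbb R^m$ and constant $\eta\in\,]0,1[$, the converse holds up to one additional variable (Propositions 3.1 and 3.4). When the leader's set is a cube, two successive limits suffice to select a viscosity solution of a pessimistic problem, while the intermediate problem requires three in the worst case (Corollary 3.3).

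Viscosity solutions for other regularizations and models are studied in [8, 9, 10] and surveyed in [4], with emphasis on existence and on convergence of the values. The sensitivity of bilevel problems to lower-level tolerances is illustrated in [2]. The closest negative result is due to Bolte, Le, Pauwels and Vaiter [3], who use Whitney's theorem on zero sets to represent semicontinuous functions as value functions of $C^\infty$ bilevel problems. We borrow that device. The phenomenon studied here is not visible in the value function, since in Proposition 3.2 the equilibrium is unique and $C\equiv0$. To our knowledge, neither a characterization of viscosity maps nor a non-Borel example has appeared before.

## 2. Preliminary Results

A set-valued map is *closed* if its graph is closed. We fix a countable base $(B_j)_j$ of nonempty open subsets of $T$, and $|\cdot|$ denotes the Euclidean norm.

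The Borel classes $\Sigma^0_2,\Pi^0_2,\Sigma^0_3,\Pi^0_3,\dots$ are $F_\sigma,G_\delta,G_{\delta\sigma},F_{\sigma\delta},\dots$. A function with values in a cube is of *Baire class* 0 if it is continuous, and of Baire class $\alpha+1$ if it is a pointwise limit of functions of Baire class $\alpha$. We use the following facts about Polish spaces.

- **(F1)** [6, Section 14] The nonempty analytic sets are the continuous images of $\mathbb N^{\mathbb N}$. Borel sets, and projections and countable intersections of analytic sets, are analytic. An analytic set that is also *coanalytic* (has analytic complement) is Borel. Every uncountable Polish space contains a non-Borel analytic set.
- **(F2)** [6, 24.3 and 24.10] A function with values in a cube is of Baire class $\alpha$ if and only if the preimages of open sets are $\Sigma^0_{\alpha+1}$.
- **(F3)** [6, 22.15 and 22.16] For $\alpha\ge1$, every uncountable Polish space contains two disjoint $\Sigma^0_{\alpha+1}$ sets that cannot be separated by a set which is both $\Sigma^0_{\alpha+1}$ and $\Pi^0_{\alpha+1}$.
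- **(F4)** [6, 18.18] If a Borel subset of $X\times X'$ has a $\sigma$-compact section over every point of $X$, then its projection on $X$ is Borel.

The first lemma is a standard form of Whitney's theorem [13].

**Lemma 2.1.** *Every nonempty closed set $E\subseteq\mathbb R^n$ is the zero set of a $C^\infty$ function $h$ such that $0\le h\le\min\{1,\operatorname{dist}(\cdot,E)^2\}$.*

**Proof.** Write the complement of $E$ as a countable union of open balls, and let $h=\sum_{j\ge1}h_j$. Here $h_j\ge0$ is smooth, is positive exactly on the $j$-th ball, and has derivatives of order $0,\dots,j+1$ of norm at most $2^{-j}$. Then $h$ and $\nabla h$ vanish on $E$, and $h$ and its Hessian are bounded by 1. Taylor's formula gives the estimate. □

The proof of (i) below adapts the argument of the low basis theorem of Jockusch and Soare [5].

**Lemma 2.2.** *Let $Q$ be a metric space.*

(i) *If $A_n:Q\rightrightarrows T$ are closed maps with nonempty values, then there is a map $W$ of class 1 such that $W(p)\subseteq\limsup_nA_n(p)$ for every $p$.*

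(ii) *If $W$ is of class 1 (respectively, 2), then there are continuous (respectively, lower semicontinuous) functions $\psi_n:Q\times T\to[0,1]$ such that*

$$\limsup_n\ \operatorname{argmin}\psi_n(p,\cdot)\subseteq W(p)\quad\text{for every }p.$$

**Proof.** (i) Enumerate as $(U_j,N_j)_{j\ge1}$ all pairs formed by a member of the base and a positive integer. For a finite set $J$ of indices, let

$$Q_J=\Big\{p:\ A_n(p)\not\subseteq\bigcup\{U_j:j\in J,\ N_j\le n\}\ \text{ for every }n\Big\}.$$

This set is closed, because each $A_n$ is closed and $T$ is compact. Moreover, $Q_\emptyset=Q$.

Define $J(p)$ inductively: $j\in J(p)$ if and only if $p\in Q_J$ for $J=\{i\in J(p):i<j\}\cup\{j\}$. Then $p\in Q_J$ for every finite $J\subseteq J(p)$. Each set $\{p:j\in J(p)\}$ is a finite Boolean combination of closed sets, hence an $F_\sigma$. Put

$$W(p)=T\setminus\bigcup_{j\in J(p)}U_j .$$

Taking $n$ large in the definition of $Q_J$ shows that no finite subfamily of $(U_j)_{j\in J(p)}$ covers $T$. So $W(p)$ is nonempty and compact. A closed set $F$ misses $W(p)$ if and only if it is covered by such a finite subfamily, which is an $F_\sigma$ condition on $p$. Thus $W$ is of class 1.

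If $t\notin\limsup_nA_n(p)$, there is an index $j$ such that $t\in U_j$ and $U_j\cap A_n(p)=\emptyset$ for all $n\ge N_j$. Adding this index to $J$ never destroys the property $p\in Q_J$. Hence $j\in J(p)$ and $t\notin W(p)$.

(ii) Write $\{p:W(p)\cap\overline B_j=\emptyset\}=\bigcup_nH_{j,n}$, where the sets $H_{j,n}$ are closed (respectively, $G_\delta$) and increase with $n$. The set

$$X_n=\bigcup_{j\le n}H_{j,n}\times\overline B_j$$

is closed (respectively, $G_\delta$) and misses the graph of $W$.

Choose $\psi_n$ with values in $[0,1]$ and equal to 1 exactly on $X_n$. In the first case it can be taken continuous. In the second, write the complement of $X_n$ as an increasing union of closed sets $F_l$, with $F_0=\emptyset$, and put $\psi_n=1-1/l$ on $F_l\setminus F_{l-1}$. This function is lower semicontinuous.

Since $W(p)\ne\emptyset$, no minimum point $t'$ of $\psi_n(p,\cdot)$ satisfies $(p,t')\in X_n$. If $t\notin W(p)$, choose $j$ with $t\in B_j$ and $\overline B_j\cap W(p)=\emptyset$. For large $n$, all these minimum points lie outside $B_j$. □

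**Lemma 2.3.** *Let $Q$ be Polish and $\alpha\in\{1,2\}$.*

(i) *If $T$ is a cube, every $\alpha$-admissible map has a selection of Baire class $\alpha+1$.*

(ii) *If $Q$ is uncountable, some $\alpha$-admissible map $Q\rightrightarrows[0,1]$ has no selection of Baire class $\alpha$.*

**Proof.** (i) Let $W$ be as in Definition 1.1, and let $\pi$ map the Cantor set $\Delta\subset[0,1]$ continuously onto $T$. Put $u(p)=\min\pi^{-1}(W(p))$. Then $u(p)\le c$ if and only if $W(p)$ meets $\pi(\Delta\cap[0,c])$, which is a $\Pi^0_{\alpha+1}$ condition. Hence the preimages of open sets under $u$, and under the selection $\pi\circ u$, are $\Sigma^0_{\alpha+2}$. Apply (F2).

(ii) Let $H_0,H_1$ be the sets in (F3). Put $V=\{0\}$ on $H_0$, $V=\{1\}$ on $H_1$, and $V=\{0,1\}$ elsewhere. This map has a Borel graph and is itself of class $\alpha$. The zero set of a selection of Baire class $\alpha$ would contradict (F3). □

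The next two lemmas are the source of non-Borel behaviour. The underlying idea, that analytic sets are ranges of left-continuous functions, goes back to Sierpiński [12].

**Lemma 2.4.** *There is a $C^\infty$ function $G:\mathbb R\to[0,1]$, with $0\le G'\le1$, that is positive exactly on $]0,+\infty[$ and has the following property. If*

$$S=\{s\in\,]0,1]:G(s')<G(s)\text{ for all }s'<s\},$$

*then, for every $n\ge1$, there is a compact set $D_n\subset\,]2^{-n},2^{1-n}[$ such that $S\cap D_n$ is homeomorphic to $\mathbb N^{\mathbb N}$.*

**Proof.** Let $D_n$ be an increasing affine image of the ternary Cantor set inside the given interval. Call *gaps* the components of $]0,1[\,\setminus\bigcup_nD_n$. By Lemma 2.1, there is a smooth $h:\mathbb R\to[0,1]$ that is positive exactly on the open left halves of the gaps. Put $G(s)=\int_0^sh$.

A point of $D_n$ whose code in $\{0,2\}^{\mathbb N}$ contains finitely many 2's is the right endpoint of a gap. The function $G$ is constant immediately to its left, so the point is not in $S$. Any other point $s\in D_n$ is the limit of a strictly increasing sequence in $D_n$. Every interval $]s',s[$ then contains a gap, so $s\in S$. Finally, the codes with infinitely many 2's form a space homeomorphic to $\mathbb N^{\mathbb N}$, through the distances between successive 2's. □

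We fix this function $G$ and put

$$\sigma(r)=\min\{s:G(s)\ge r\},\qquad 0<r\le G(1).$$

Then $\sigma$ is an increasing bijection of $]0,G(1)]$ onto $S$, we have $G(\sigma(r))=r$, and $\sigma(r)\to0$ if and only if $r\to0$.

**Lemma 2.5.** *Let $Q$ be Polish and let $V:Q\rightrightarrows T$ have closed values and an analytic graph. Let $A_n$ be maps with nonempty values such that $\limsup_nA_n(p)\subseteq V(p)$ for every $p$. Then there is a closed map $Y:Q\times\,]0,1]\rightrightarrows T$ such that every map $Z$ with*

$$Y(p,s)\subseteq Z(p,s)\subseteq Y(p,s)\cup\bigcup\{A_n(p):2^{-n}\le s\le2^{1-n}\}\tag{1}$$

*satisfies*

$$\limsup_{r\to0}Z(p,\sigma(r))=V(p)\quad\text{for every }p.\tag{2}$$

*In particular, if $V$ is 1-admissible, then (2) holds for some closed map $Z$ with nonempty values.*

**Proof.** By (F1), there is a continuous surjection $\pi_n$ of $S\cap D_n$ onto the graph of $V$. Let $Y_n$ be the closure of

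$$\{(p,s,t):s\in S\cap D_n,\ \pi_n(s)=(p,t)\}.$$

The family $(Y_n)_n$ is locally finite in $Q\times\,]0,1]\times T$, so its union is the graph of a closed map $Y$.

Since $\pi_n$ is continuous, the closure adds no point with $s\in S$. Hence $Y(p,s)\subseteq V(p)$ for every $s\in S$. Together with the assumption on $A_n$ and the closedness of $V(p)$, this gives the inclusion $\subseteq$ in (2). Conversely, if $t\in V(p)$, then for every $n$ there is $s_n\in S\cap D_n$ with $t\in Y(p,s_n)$. This gives the other inclusion.

If $V$ is 1-admissible, take $A_n(p)=\operatorname{argmin}\psi_n(p,\cdot)$, with the continuous functions of Lemma 2.2(ii). These maps are closed, and we can take for $Z$ the right-hand side of (1). □

In what follows, a *continuous family* of problems is one that satisfies:

(a₁) $Q$ is Polish, and $T,K_1,\dots,K_k$ are compact metric spaces;

(a₂) $L,f_1,\dots,f_k$ are continuous on $Q\times T\times K$, and $\eta:T\to[0,1]$ is continuous;

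(a₃) $\mathcal N(p,t)\neq\emptyset$ for every $(p,t)$.

The rescalings of a single problem form such a family, with $Q=\Lambda$.

## 3. Rescaling and Viscosity Solutions

We begin with the necessary conditions. In a continuous family, $g$ is continuous, so $\{g=0\}$ is closed and $\{g<\varepsilon\}$ is open. As in [7, Section 2], it follows that $\varphi(p,t)$, $\omega^\varepsilon(p,t)$, $C^\varepsilon(p,t)$ and $v^\varepsilon(p)$ are lower semicontinuous, jointly in all their variables including $\varepsilon>0$. The last three are nondecreasing in $\varepsilon$.

**Proposition 3.1.** *The viscosity map of every continuous family is 2-admissible. It is 1-admissible if $\eta\varphi$ does not depend on $p$. This is the case for rescaling maps and for pessimistic problems.*

**Proof.** The values of $\mathcal V$ are closed. Its graph is the intersection over $n$ of the projections on $Q\times T$ of the Borel sets

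$$R_n=\{(p,t,\varepsilon,t'):\ 0<\varepsilon<1/n,\ \operatorname{dist}(t,t')<1/n,\ C^\varepsilon(p,t')\le v^\varepsilon(p)\}.\tag{3}$$

So the graph is analytic, and it remains to find $W$.

Suppose that $Q$ is given a metrizable topology $\tau$, at least as fine as the original one, with the following property:

$(*)$ if $p_m\to p$ for $\tau$ and $t\in T$, then there are $t_m\to t$ such that $\limsup_m\eta(t_m)\varphi(p_m,t_m)\le\eta(t)\varphi(p,t)$.

We show that $\mathcal V$ contains a map of class 1 for $\tau$.

Let $p_m\to p$ for $\tau$, and let $\varepsilon$ be a continuity point of the monotone function $\varepsilon\mapsto v^\varepsilon(p)$. For $\varepsilon'>\varepsilon$, choose $t\in M^{\varepsilon'}(p)$ and $t_m$ as in $(*)$. If $g(p_m,t_m,\boldsymbol x_m)<\varepsilon$, every limit point $\boldsymbol x$ of $(\boldsymbol x_m)_m$ satisfies $g(p,t,\boldsymbol x)<\varepsilon'$. Hence

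$$\limsup_m\omega^\varepsilon(p_m,t_m)\le\omega^{\varepsilon'}(p,t),\qquad\text{and so}\qquad\limsup_mv^\varepsilon(p_m)\le v^{\varepsilon'}(p).$$

Letting $\varepsilon'\downarrow\varepsilon$ and using the lower semicontinuity of $C^\varepsilon$, we get

$$\limsup_mM^\varepsilon(p_m)\subseteq M^\varepsilon(p)\quad\text{for all but countably many }\varepsilon.\tag{4}$$

The exceptional values depend on $p$, so we average over $\varepsilon$. Fix $n$ and cover $T$ by closed balls $F_1,\dots,F_N$ with radius $1/n$ and centres $c_1,\dots,c_N$. Let $\nu_l(p)$ be the Lebesgue measure of

$$\{\varepsilon\in\,]0,1/n[\ :\ M^\varepsilon(p)\cap F_l\ne\emptyset\}.$$

This set is Borel, being the set where the monotone functions $\min_{F_l}C^\varepsilon(p,\cdot)$ and $v^\varepsilon(p)$ agree. By (4), the compactness of $F_l$ and Fatou's lemma, $\nu_l$ is $\tau$-upper semicontinuous. Moreover, $\sum_l\nu_l\ge1/n$. Therefore

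$$A_n(p)=\{c_l:\nu_l(p)\ge1/(nN)\}$$

defines a $\tau$-closed map with nonempty values. Every point of $A_n(p)$ is within $1/n$ of $M^\varepsilon(p)$ for some $\varepsilon<1/n$, so $\limsup_nA_n(p)\subseteq\mathcal V(p)$. Lemma 2.2(i) gives the required map $W$.

If $\eta\varphi$ does not depend on $p$, the original topology satisfies $(*)$ with $t_m=t$. This proves the second assertion.

In general, consider the lower semicontinuous functions

$$a_j(p)=\min_{t\in\overline B_j}\eta(t)\varphi(p,t),$$

and let $\tau$ be the coarsest refinement of the topology of $Q$ that makes them all continuous. It is metrizable and second countable. If $t\in B_j$ and $p_m\to p$ for $\tau$, then $\lim_ma_j(p_m)\le\eta(t)\varphi(p,t)$. Shrinking $B_j$ to $t$ and diagonalizing gives $(*)$.

The sets $\{q<a_j<q'\}$ are $F_\sigma$ in the original topology, and hence so is every $\tau$-open set. Thus a map of class 1 for $\tau$ is of class 2 for the original topology. □

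For the converse we use a single lower-level game. Let $K_i=[0,1/k]$, write $s=x_1+\dots+x_k$, and put

$$f_i(\boldsymbol x)=\frac{G(s)}{s^2}\,x_i^2,\qquad f_i(\boldsymbol 0)=0.\tag{5}$$

These functions are $C^\infty$, because all derivatives of $G$ vanish at 0. The game does not depend on $t$. The strategy $x_i=0$ is strictly dominant, so $\mathcal N(t)=\{\boldsymbol 0\}$.

**Proposition 3.2.** *Assume that:*

(i) *$k\ge2$, the set $T\subseteq\mathbb R^d$ is compact, and $\eta\in[0,1[$ is constant;*

(ii) *the map $V:\Lambda\rightrightarrows T$ is 1-admissible.*

*Then there is $L\in C^\infty(\mathbb R^d\times\mathbb R^k)$ such that the problem with lower level (5) has rescaling map $V$.*

**Proof.** Let $Z$ be a closed map with nonempty values that satisfies (2). For $\lambda\in\Lambda$, put

$$c=\Big(\sum_i1/\lambda_i\Big)^{-1},\qquad\mu_i=c/\lambda_i.$$

The map $\lambda\mapsto\mu$ is a homeomorphism of $\Lambda$. So $(\lambda,s)\mapsto s\mu$ is a homeomorphism of $\Lambda\times\,]0,1]$ onto its image. Let $E$ be the closure in $\mathbb R^{d+k}$ of $\{(t,s\mu):t\in Z(\lambda,s)\}$, and let $h$ be given by Lemma 2.1. Since $Z$ is closed,

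$$h(t,s\mu)=0\iff t\in Z(\lambda,s).\tag{6}$$

Define

$$L(t,\boldsymbol x)=s+\tfrac14\,G(s)\,h(t,\boldsymbol x),\qquad s=x_1+\dots+x_k .$$

Fix $\lambda$. For $\boldsymbol x\ne\boldsymbol 0$ and $\theta=\boldsymbol x/s$, the total regret of the rescaled game is

$$G(s)\sum_i\lambda_i\theta_i^2=c\,G(s)\Big(1+\sum_i\frac{(\theta_i-\mu_i)^2}{\mu_i}\Big)\ge c\,G(s)\big(1+|\theta-\mu|^2\big),\tag{7}$$

with equality when $\theta=\mu$. Take $\varepsilon$ so small that $s^*=\sigma(\varepsilon/c)\le1/k$, and put $\boldsymbol x^*=s^*\mu\in K$.

The points $s\mu$ with $0<s<s^*$ are strict $\varepsilon$-equilibria. Letting $s\uparrow s^*$, we obtain

$$\omega^\varepsilon(t)\ge s^*+\tfrac14\,G(s^*)\,h(t,\boldsymbol x^*).$$

Thus $\omega^\varepsilon(t)\ge s^*$, and by (6) the inequality is strict when $t\notin Z(\lambda,s^*)$.

Now let $t\in Z(\lambda,s^*)$, and let $\boldsymbol x\ne\boldsymbol 0$ be a strict $\varepsilon$-equilibrium. Since $\varepsilon=c\,G(s^*)$, inequality (7) gives $s<s^*$ and

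$$G(s)|\theta-\mu|^2\le G(s^*)-G(s)\le s^*-s.$$

We also have $(t,\boldsymbol x^*)\in E$ and $|\boldsymbol x-\boldsymbol x^*|\le|\theta-\mu|+(s^*-s)$. Consequently,

$$G(s)h(t,\boldsymbol x)\le G(s)|\boldsymbol x-\boldsymbol x^*|^2\le2G(s)|\theta-\mu|^2+2(s^*-s)^2\le4(s^*-s).$$

Hence $L(t,\boldsymbol x)\le s^*$. As $L(t,\boldsymbol 0)=0$, it follows that $\omega^\varepsilon(t)=s^*$.

Finally, $\varphi\equiv0$, so $C^\varepsilon=(1-\eta)\omega^\varepsilon$. Therefore $M^\varepsilon(\lambda)=Z(\lambda,\sigma(\varepsilon/c))$ for all small $\varepsilon$, and (2) gives $\mathcal V(\lambda)=V(\lambda)$. □

Propositions 3.1 and 3.2 together give the characterization.

**Corollary 3.1.** *Let $k\ge2$, let $T\subseteq\mathbb R^d$ be compact, and let $V:\Lambda\rightrightarrows T$. The following are equivalent:*

(i) *$V$ is the rescaling map of a problem with continuous data, as in the Introduction;*

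(ii) *$V$ is 1-admissible;*

(iii) *for every constant $\eta\in[0,1[$, $V$ is the rescaling map of a problem with lower level (5) and $L$ of class $C^\infty$.*

**Remark 3.1.** The equivalence remains true if $g$ is the largest individual regret instead of the sum, that is, for the strict version of the classical $\varepsilon$-Nash equilibria. Indeed, Proposition 3.1 only uses that $g\ge0$ is continuous and vanishes exactly at the equilibria. In Proposition 3.2, define $\mu\in\Lambda$ and $c>0$ by $\lambda_i=c/\mu_i^2$. Then

$$\max_i\lambda_i\theta_i^2\ge\sum_i\mu_i\lambda_i\theta_i^2\ge c\,(1+|\theta-\mu|^2),$$

with equality when $\theta=\mu$. This replaces (7), and the rest of the proof is unchanged.

**Corollary 3.2.** *Let $k\ge2$ and $T=[0,1]$. In the following statements, the necessary conditions hold for continuous data, and the examples can be taken as in Corollary 3.1(iii).*

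(i) *A function $\Lambda\to T$ is a single-valued rescaling map if and only if it is of Baire class 1.*

(ii) *A subset of $\Lambda$ is the set of weights at which some problem has a unique viscosity solution if and only if it is coanalytic.*

(iii) *There is a problem whose rescaling map has a non-Borel graph. For this problem, no Borel function $\Psi:\Lambda\times T\to[-\infty,+\infty]$ satisfies*

$$\mathcal V(\lambda)=\operatorname{argmin}\Psi(\lambda,\cdot)\quad\text{for every }\lambda.$$

*Nor is $\mathcal V$ given by the lexicographic minimization of a sequence of Borel functions.*

(iv) *Every rescaling map has a selection of Baire class 2, and some have none of Baire class 1.*

**Proof.** (i) By (F2), a single-valued map is of class 1 exactly when it is of Baire class 1. Its graph is then Borel.

(ii) The set of non-uniqueness is the projection of the analytic set $\{(\lambda,t,t'):t,t'\in\mathcal V(\lambda),\ t\ne t'\}$. Conversely, let $A\subseteq\Lambda$ be analytic. The map equal to $\{0,1\}$ on $A$ and to $\{0\}$ elsewhere is 1-admissible, with $W\equiv\{0\}$.

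(iii) Take $A$ non-Borel in the preceding example. If $\Psi$ existed, the complement of the graph would be the projection of the Borel set $\{(\lambda,t,t'):\Psi(\lambda,t')<\Psi(\lambda,t)\}$. The graph would then be Borel by (F1). The same argument applies to the lexicographic order, which is a Borel relation.

(iv) This follows from Lemma 2.3. □

In Proposition 3.2 every strategy of the leader solves $(P)$. The same maps also occur when there is no exact solution, which is the situation that viscosity solutions are meant for. Moreover, each follower's problem can be taken linear.

**Proposition 3.3.** *Under the assumptions of Proposition 3.2, there is a problem with leader's set $T\times[0,1]^k$, with $K_i=[0,1]$ and with $C^\infty$ data, such that:*

(i) *all the objectives are affine in each $x_i$, so that the followers play the mixed extension of a game with two actions each;*

(ii) *$(P)$ has no solution;*

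(iii) *the rescaling map is $\lambda\mapsto V(\lambda)\times\{0\}$.*

**Proof.** Denote the leader's strategy by $(t,u)$. The function

$$\beta(u)=G(|u|)\,u/|u|,\qquad\beta(0)=0,$$

is $C^\infty$ and maps $[0,1]^k$ into itself. Let $Z$ be as in the proof of Proposition 3.2. Using now the embedding $(\lambda,s)\mapsto s\lambda/|\lambda|$, we obtain a smooth $h\ge0$ such that $h(t,s\lambda/|\lambda|)=0$ if and only if $t\in Z(\lambda,s)$. With $\Pi=x_1\cdots x_k$ and $\ell=|u|^2+h(t,u)$, put

$$f_i=x_i-(1-\beta_i)\Pi,\qquad L=\ell+x_1(2x_2-1).\tag{8}$$

Each $f_i$ is nonnegative and vanishes for $x_i=0$. The total regret for the weights $\lambda$ is therefore

$$g=\gamma+b\,\Pi,\qquad\text{where }\ \gamma=\sum_i\lambda_i(x_i-\Pi)\ge0,\quad b=\sum_i\lambda_i\beta_i .$$

If $\gamma=0$, all the $x_i$ equal $\Pi$, so $\boldsymbol x=\boldsymbol 0$ or $\boldsymbol x=\boldsymbol 1=(1,\dots,1)$. The equilibria are thus $\boldsymbol 0$ and, only when $b=0$, also $\boldsymbol 1$. In particular, $\varphi=\ell$.

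Let $\kappa=\min_i\lambda_i$ and $\varepsilon\le\kappa/(2k)$. We claim that $g<\varepsilon$ and $x_2>1/2$ imply $b<\varepsilon$. Note that

$$\gamma\ge\kappa\,x_i(1-x_j)\quad\text{for }i\ne j.$$

Taking $i=2$ shows that all the coordinates exceed $1/2$. The same inequality then gives $1-x_j\le2\gamma/\kappa$ for every $j$, so that

$$1-\Pi\le\sum_j(1-x_j)\le2k\gamma/\kappa\le\gamma/\varepsilon.$$

Hence $\varepsilon>g\ge\varepsilon(1-\Pi)+b\,\Pi$, which proves the claim.

If $b\ge\varepsilon$, the supremum of $x_1(2x_2-1)$ over the strict $\varepsilon$-equilibria is therefore 0, attained at $\boldsymbol 0$. If $b<\varepsilon$, it is 1, attained at $\boldsymbol 1$. Denoting characteristic functions by $\chi$, we have

$$C=\ell+(1-\eta)\chi_{\{b=0\}},\qquad C^\varepsilon=\ell+(1-\eta)\chi_{\{b<\varepsilon\}}.\tag{9}$$

Take $\varepsilon$ so small that $s^*=\sigma(\varepsilon/|\lambda|)$ satisfies $(s^*)^2<1-\eta$. By the Cauchy–Schwarz inequality, $b\le|\lambda|\,G(|u|)$. So $b\ge\varepsilon$ forces $|u|\ge s^*$, and equality is possible only for $u=s^*\lambda/|\lambda|$. At this point $b=\varepsilon$. It follows that

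$$v^\varepsilon=(s^*)^2,\qquad M^\varepsilon(\lambda)=Z(\lambda,s^*)\times\{s^*\lambda/|\lambda|\}.$$

Now (2) gives (iii). Finally, $\inf C=\lim_{\varepsilon\to0}v^\varepsilon=0$, whereas $C>0$ everywhere by (9). This gives (ii). □

**Example 3.1.** Dependence on the units already occurs with polynomial data. Let $k=2$, $\eta=0$, and let the leader choose $(t,s)\in[0,1]^2$. In (8), take

$$\ell=s,\qquad\beta=s\,\big(1-t^2,\ 1-(1-t)^2\big).$$

Formula (9) still holds, with $b=s\,[1-\lambda_1\lambda_2-(t-\lambda_2)^2]$. The problem has no solution. For small $\varepsilon$, the only minimum point of $C^\varepsilon$ is $(\lambda_2,\ \varepsilon/(1-\lambda_1\lambda_2))$. Thus every point of $]0,1[\,\times\{0\}$ is the unique viscosity solution for exactly one choice of weights.

We now turn to general families and to the case $k=1$. When the optimistic term varies with the parameter, the larger class in Proposition 3.1 is attained.

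**Proposition 3.4.** *Assume that:*

(i) *the set $T\subseteq\mathbb R^d$ is compact and $\eta\in\,]0,1[$ is constant;*

(ii) *the map $V:\mathbb R^m\rightrightarrows T$ is 2-admissible.*

*Then there is a family with one follower, $K=[0,1]^2$, leader's set $T\times[0,1]$ and data of class $C^\infty$ in all variables, whose viscosity map is $p\mapsto V(p)\times\{0\}$.*

**Proof.** Take the lower semicontinuous functions $\psi_n$ of Lemma 2.2(ii). Let $A_n(p)$ be the set of minimum points of $\psi_n(p,\cdot)$, and let $w_n(p)$ be the minimum value, which is lower semicontinuous in $p$. Let $Y$ be given by Lemma 2.5. Put $\psi(p,t,0)=0$ and, for $2^{-n}<s\le2^{1-n}$,

$$\psi(p,t,s)=\begin{cases}2^{-n}(1+w_n(p))&\text{if }t\in Y(p,s),\\ 2^{-n}(1+\psi_n(p,t))&\text{otherwise.}\end{cases}$$

On each of these strips, $\psi$ is lower semicontinuous, because $Y$ is closed and $w_n\le\psi_n$. Its values there lie in $[2^{-n},2^{1-n}]$. Hence $\psi$ is lower semicontinuous everywhere, $0\le\psi\le\min\{1,2s\}$, and $\min_t\psi(p,t,s)$ is nondecreasing in $s$. On the $n$-th strip,

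$$Z(p,s):=\operatorname{argmin}\psi(p,\cdot,s)=Y(p,s)\cup A_n(p),$$

so $Z$ satisfies (1), and therefore (2).

Following the idea of [3], take a smooth $h\ge0$ whose zero set is the epigraph $\{(p,t,s,y):y\ge\psi(p,t,s)\}$. The follower chooses $(y,z)\in[0,1]^2$, and

$$f_1=z(1-z)+zG(s)+h(p,t,s,y),\qquad L=s+y+z(2z-1).$$

The minimum of $f_1$ is 0. It is attained exactly when $y\in[\psi,1]$ and either $z=0$ or $(z,s)=(1,0)$. So $\varphi=s+\psi$.

If $f_1<\varepsilon\le1/2$ and $z>1/2$, then $\varepsilon>\varepsilon(1-z)+zG(s)$, whence $G(s)<\varepsilon$. The point $(y,z)=(1,0)$ is always optimal, and $(1,1)$ is a strict $\varepsilon$-minimum when $G(s)<\varepsilon$. Thus $\omega^\varepsilon=s+1+\chi_{\{G(s)<\varepsilon\}}$ and

$$C^\varepsilon=s+\eta\,\psi(p,t,s)+(1-\eta)\big(1+\chi_{\{G(s)<\varepsilon\}}\big).$$

If $3\sigma(\varepsilon)<1-\eta$, no point with $s<\sigma(\varepsilon)$ is optimal. For $s\ge\sigma(\varepsilon)$, the minimum of $C^\varepsilon$ over $t$ is strictly increasing in $s$. Hence $M^\varepsilon(p)=Z(p,\sigma(\varepsilon))\times\{\sigma(\varepsilon)\}$, and (2) concludes the proof. □

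**Corollary 3.3.** *Let the leader's set be a cube.*

(i) *The viscosity map of every continuous family has a selection of Baire class 3. If $\eta\equiv0$, it has one of Baire class 2.*

(ii) *There is a $C^\infty$ pessimistic family whose viscosity map has no selection of Baire class 1.*

(iii) *For every constant $\eta\in\,]0,1[$, there is a $C^\infty$ family, with $Q=\mathbb R$ and leader's set $[0,1]^2$, for which no continuous functions $t_{n,l}:\mathbb R\to[0,1]^2$ satisfy*

$$\lim_n\lim_l\,t_{n,l}(p)\in\mathcal V(p)\quad\text{for every }p.$$

**Proof.** Combine Lemma 2.3 with Propositions 3.1, 3.2 and 3.4, respectively. □

Proposition 3.3 yields non-Borel viscosity maps with two followers whose problems are linear. This is impossible with one convex follower.

**Proposition 3.5.** *Consider a continuous family in which $K$ is a convex subset of a Euclidean space and $g(p,t,\cdot)$ is convex for every $(p,t)$. Then the viscosity map has a Borel graph. This applies, in particular, when $k=1$ and $f_1(p,t,\cdot)$ is convex.*

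**Proof.** If $g(p,t,\boldsymbol x)\le\varepsilon$, then $\boldsymbol x$ is a limit of strict $\varepsilon$-equilibria, taken on the segment that joins $\boldsymbol x$ to an equilibrium. So

$$\omega^\varepsilon(p,t)=\max\{L(p,t,\boldsymbol x):g(p,t,\boldsymbol x)\le\varepsilon\}.$$

This function is upper semicontinuous in $\varepsilon$, and so is $v^\varepsilon(p)$. For fixed $p$, the set $\{(\varepsilon,t'):t'\in M^\varepsilon(p)\}$ is then closed in $]0,+\infty[\,\times T$. Hence the Borel sets (3) have $\sigma$-compact sections over every $(p,t)$, and their projections are Borel by (F4). □

**Remark 3.2.** Viscosity solutions minimize the lower semicontinuous regularization of $C$, as shown in [7]. If that function has a unique minimum point, the rescaling map is constant. Our examples therefore concern problems with several such points, where the regularization has to choose among them. The non-Borel examples have $C^\infty$ data, and we make no claim that they exist with real analytic data.
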